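\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times,geometry,amsmath,amssymb,amsthm,natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}

\title{Optimal Incentive Ratios for Facility Location on the Line\\ with Non-identifying Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider facility location on the line when each agent controls at most $m\ge2$ locations and the mechanism cannot tell which locations belong to the same agent. Yan and Chen showed that, with at least four locations and no bound on $m$, deterministic strategyproof mechanisms of this kind are constant. We determine how close to strategyproof a mechanism can be, measured by the incentive ratio: the largest factor by which an agent can reduce her expected loss. For unanimous deterministic mechanisms the optimal ratio is exactly $m-1$, whether agents can only manipulate their locations or can also hide and replicate them. For unanimous randomized mechanisms facing all three actions it is exactly $(1+\sqrt{2m-3})/2$. Without replication, a lottery over the reported locations has ratio at most $\gamma^*=1.359\ldots$ for every $m$. As $m\to\infty$, this constant is optimal among mechanisms whose output always lies between the extreme reports.
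\end{abstract}

\section{Introduction}

A planner wants to place a facility on a line. Each agent controls several locations and wants the sum of their distances to the facility to be small. \cite{yan2020} allow an agent to change the values of her locations (manipulation), to leave some out (hiding), and to repeat some (replication). If the planner knows which reports come from the same agent, all three actions can be made useless by replacing each agent with a median of her reports and taking a median of these points.

The planner may not have this information. Stores with a common owner may answer a survey separately, and a data provider may use several accounts. Yan and Chen call such locations \emph{non-identifying}. Their Theorem 3.1 says that, with at least four non-identifying locations, a deterministic mechanism that is strategyproof w.r.t.\ manipulation must be constant. The theorem does not say whether the unavoidable gain from lying is large or negligible, and it does not cover lotteries.

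We determine the size of this gain. The \emph{incentive ratio} of a mechanism is the largest factor by which a misreport can reduce an agent's expected loss. Table~\ref{tab} gives its optimal value when each agent controls at most $m\ge2$ locations. A mechanism is \emph{unanimous} if it outputs $x$ when all reports equal $x$, and \emph{internal} if its output always lies between the extreme reports.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & Manipulation, with or without hiding & All three actions\\ \hline
Deterministic & $m-1$ & $m-1$\\
Randomized & at most $\gamma^*=1.359\ldots$; tends to $\gamma^*$ as $m\to\infty$ & $(1+\sqrt{2m-3})/2$
\end{tabular}
\caption{Optimal incentive ratios, in the worst case over the number of agents (possibly one) and their locations. The lower bound $\gamma^*$ is for internal mechanisms, and the other three hold for all unanimous mechanisms. All upper bounds come from internal mechanisms.}
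\label{tab}
\end{table}

For deterministic mechanisms we prove a sharper statement. Any mechanism that is not constant on profiles of $N\ge2$ locations has ratio at least $\min\{m-1,\lfloor N/2\rfloor\}$ on those profiles, and the median attains this bound w.r.t.\ manipulation and hiding (Theorem~\ref{thm:det}). Thus the theorem of Yan and Chen remains true for every gain factor below this threshold and fails at the threshold.

For lotteries, the optimal ratio depends strongly on the action space. It grows like $\sqrt{m/2}$ if agents can replicate (Theorem~\ref{thm:rep}) and is bounded if they cannot (Theorem~\ref{thm:star}). The lottery that achieves $\gamma^*$ also approximates the minimum total distance within the factor $\gamma^*$. If internality is weakened to unanimity, the limiting ratio is still above $1.343$. Finally, on $N\ge\max\{m,4\}$ locations with $m\ge3$ and no replication, the best unanimous lottery has ratio $1+\Theta(m/N)$ (Theorem~\ref{thm:unan}).

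\subsection{Related Work}

\cite{moulin1980} characterized the strategyproof rules that aggregate the peaks of single-peaked agents. Agents with several locations were studied by \cite{dekel2010}, \cite{procaccia2009} and \cite{lu2009}, and \cite{hossain2020} introduced hiding. The mechanisms in these papers know who reports what. The closest result to ours is the impossibility theorem of \cite{yan2020}. We know of no earlier quantitative version of it and no earlier bound for lotteries. \cite{todo2011} characterized false-name-proof mechanisms for agents with one true location. The leftmost rule in Corollary~\ref{cor:det} is one of their mechanisms.

An agent with non-identifying locations can also be seen as a coalition of single-location agents who can pay one another. \cite{schummer2000} proved that, under connectedness and richness conditions, rules that resist such bribes are constant, and \cite{mihalak2016} gave positive results on two-valued domains. Both papers concern exact incentive compatibility.

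The term incentive ratio is due to \cite{chen2011}. In facility location, approximate group strategyproofness was studied in additive form by \cite{sui2015} and in multiplicative form by \cite{oomine2017}. Those notions bound the gain of the member who gains least, whereas we bound the gain in total loss.

Lotteries over order statistics are a known class. \cite{feldman2016} call them weighted percentile mechanisms and tune the weights to optimize social cost in candidate selection. We tune the weights for a different objective. Writing distance on the line as an integral over cuts, as in Lemma~\ref{lem:cut}, is standard, and so is the observation in Lemma~\ref{lem:stay}.

\section{Our Model}

We use the model of \cite{yan2020} with non-identifying locations, and we allow randomization.

\paragraph{Notations.}
Collections of locations are finite multisets of real numbers. We write $C+D$ for multiset union and $x^k$ for $k$ copies of $x$. In particular, $0^a+1^b$ has $a$ locations at $0$ and $b$ locations at $1$.

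\paragraph{Facility location problems.}
A mechanism $\pi$ sees only the union of all reports. It maps each nonempty multiset to a real random variable with finite mean. It is deterministic if each of these variables is a constant. An agent with true locations $D$ has loss
\[
l(Y,D)=\E\sum_{x\in D}|Y-x|
\]
when the output is $Y$. Throughout, $m\ge2$ is an integer and $1\le|D|\le m$. We write $C$ for the union of the other agents' reports. It is arbitrary and may be empty, since the mechanism cannot rule out that one agent owns every location.

\paragraph{Strategic considerations.}
Instead of $D$, the agent may report a multiset $D'$ with arbitrary values. Under manipulation alone, $|D'|=|D|$. Under manipulation and hiding, $1\le|D'|\le|D|$. Under all three actions, $D'$ is any nonempty multiset.

\paragraph{Desirable properties of mechanisms.}
We relax strategyproofness by a multiplicative factor.

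\begin{definition}
For $\gamma\ge1$, a mechanism $\pi$ is \textbf{$\gamma$-strategyproof} w.r.t.\ a set of actions if
\begin{equation}\label{eq:sp}
l(\pi(C+D),D)\le\gamma\, l(\pi(C+D'),D)
\end{equation}
for all $C$, all $D$, and all reports $D'$ that these actions allow. Its \textbf{incentive ratio} is the least such $\gamma$, or $\infty$ if there is none. We add the words \textbf{on $N$ locations} when \eqref{eq:sp} is required only for $|C|+|D|=N$.
\end{definition}

\begin{definition}
A mechanism is \textbf{unanimous} if $\pi(x^k)=x$ with probability one for all $x$ and $k\ge1$. It is \textbf{internal} if $\min S\le\pi(S)\le\max S$ with probability one for all $S$.
\end{definition}

Internality is ex post Pareto efficiency in the case where every location has a different owner. It implies unanimity.

All our upper bounds are proved one cut at a time. Given $C$, $D$ and $D'$, a \emph{cut} is a point $t$ that belongs to none of them. We write $(L,R)$ for the numbers of locations of $C$ to the left and right of $t$, and $(a,b)$ for the same numbers for $D$. We also write
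\[
P=\Pr[\pi(C+D)>t],\qquad P'=\Pr[\pi(C+D')>t].
\]

\begin{lemma}\label{lem:cut}
Inequality \eqref{eq:sp} holds if, at every cut,
\begin{equation}\label{eq:cut}
aP+b(1-P)\le\gamma\bigl(aP'+b(1-P')\bigr).
\end{equation}
Inequality \eqref{eq:cut} always holds when $a=b$. When $a>b$, it is equivalent to
\begin{equation}\label{eq:step}
P\le\gamma P'+(\gamma-1)\frac{b}{a-b}.
\end{equation}
\end{lemma}

\begin{proof}
The distance $|Y-x|$ is the measure of the set of points $t$ between $Y$ and $x$. Summing over $x\in D$ and taking expectations shows that the two sides of \eqref{eq:cut} integrate to the two sides of \eqref{eq:sp}. The other claims follow from $aP+b(1-P)=(a-b)P+b$.
\end{proof}

Our lotteries commute with reflection of the line. For them the case $a<b$ is the mirror image of $a>b$, so it suffices to verify \eqref{eq:step}.

\section{Deterministic Mechanisms for Non-identifying Locations}

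In this section we show that the median is the least manipulable non-constant deterministic mechanism. The lower bound finds two profiles that differ in one location and between which the facility jumps from one cluster to another.

\begin{lemma}\label{lem:stay}
Let $\pi$ be deterministic, with finite incentive ratio w.r.t.\ manipulation on $N$ locations. If $|S|=N$ and $\pi(S)=z$, then the output is still $z$ after any of the locations in $S$ are replaced by $z$.
\end{lemma}

\begin{proof}
Replace one location by $z$, and let it be the only location of some agent. By reporting the old value she obtains loss $0$. By \eqref{eq:sp} her truthful loss is also $0$, so the output is $z$. Repeat for the other locations.
\end{proof}

\begin{theorem}\label{thm:det}
Let $N\ge2$. A deterministic mechanism that is not constant on multisets of size $N$ has incentive ratio at least
\[
\min\{m-1,\lfloor N/2\rfloor\}
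\]
w.r.t.\ manipulation on $N$ locations. The lower median of the reports attains this ratio on $N$ locations, even w.r.t.\ manipulation and hiding.
\end{theorem}

\begin{proof}
\emph{Lower bound.} We may assume that the ratio is finite. Let $x$ be the output on some multiset of size $N$. By Lemma~\ref{lem:stay}, $\pi(x^N)=x$. Let $K\ge1$ be the least integer such that
\begin{equation}\label{eq:first}
\pi(x^{N-K}+z^K)=z\quad\text{for some }z\ne x.
\end{equation}
It exists because there is a second output $z$, and $\pi(z^N)=z$ by Lemma~\ref{lem:stay}. Fix $z$ as in \eqref{eq:first}. We claim that
\begin{equation}\label{eq:second}
\pi(x^{N-K+1}+z^{K-1})=x.
\end{equation}
This is clear if $K=1$. Otherwise, call this output $w$. Lemma~\ref{lem:stay} gives $\pi(x^{N-K+1}+w^{K-1})=w$, so $w=x$ by the minimality of $K$.

Put $k=\min\{m-1,\lfloor N/2\rfloor\}$. The integers $N-K$ and $K-1$ sum to $N-1$, so one of them is at least $k$.
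\begin{itemize}
\item If $N-K\ge k$, let an agent own $x^k+z^1$ in the profile of \eqref{eq:first}. By changing her $z$ to $x$, she produces the profile of \eqref{eq:second}.
\item If $K-1\ge k$, let an agent own $x^1+z^k$ in the profile of \eqref{eq:second}. By changing her $x$ to $z$, she produces the profile of \eqref{eq:first}.
\end{itemize}
In both cases her loss falls from $k|z-x|$ to $|z-x|$.

\emph{Upper bound.} The lower median is to the right of a cut exactly when more reports lie to the right than to the left. Call the side containing the truthful output the winning side. If the misreport keeps the output on that side, \eqref{eq:cut} is trivial.

Suppose that the output changes sides. Then the agent has a true location on the winning side. Otherwise, since $|D'|\le|D|$, her misreport could neither lower the count on the winning side nor raise the count on the losing side. Hence $aP'+b(1-P')\ge1$. On the other hand, $aP+b(1-P)$ is the number of her locations on the losing side, which is at most $m-1$ and at most $\lfloor N/2\rfloor$. Lemma~\ref{lem:cut} completes the proof.
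\end{proof}

For $m\ge3$ and $N\ge4$ the bound is at least $2$, which recovers Theorem 3.1 of \cite{yan2020}. For $m=2$ or $N\le3$, the median is exactly strategyproof w.r.t.\ manipulation and hiding.

\begin{corollary}\label{cor:det}
Every non-constant deterministic mechanism has incentive ratio at least $m-1$ w.r.t.\ all three actions. The mechanism that outputs the leftmost report attains this ratio.
\end{corollary}

\begin{proof}
Suppose that the ratio is finite and $x$ is a possible output. A sole agent at $x$ can report anything, so $\pi(x^1)=x$. If $\pi(x^N)=x$, then $\pi(x^{N+1})=x$, because an agent who owns $x^2$ can hide one copy. Thus a non-constant mechanism is non-constant for every size, and Theorem~\ref{thm:det} applies with $N=2m$.

For the leftmost rule, consider a cut at which a misreport moves the output to the other side. If the truthful output is on the left, then $L=0$, so the agent has a true location on the left. If it is on the right, all her true locations are on the right. In both cases $aP'+b(1-P')\ge1$ and $aP+b(1-P)\le m-1$.
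\end{proof}

\section{Randomized Mechanisms w.r.t.\ All Three Actions}

We next show that lotteries reduce the ratio from order $m$ to order $\sqrt m$. Let
\[
\rho=\frac{1+\sqrt{2m-3}}{2},\qquad\text{so that}\qquad \rho\ge1\quad\text{and}\quad 2\rho(\rho-1)=m-2.
\]

\begin{lemma}\label{lem:replow}
Every unanimous mechanism has incentive ratio at least $\rho$ w.r.t.\ all three actions.
\end{lemma}

\begin{proof}
There is nothing to prove for $m=2$. Let $m\ge3$, and let $\pi$ be $\gamma$-strategyproof. The output $Y=\pi(0^1+1^1)$ satisfies $\E|Y|+\E|Y-1|\ge1$. Exchanging the roles of $0$ and $1$ if necessary, assume that $\E|Y|\ge1/2$.

Let $Z=\pi(0^{m-1}+1^1)$. An agent with the single location $0$, facing one report at $1$, can obtain $Z$ by replication. Hence $\E|Z|\ge1/(2\gamma)$. Now let one agent own all of $0^{m-1}+1^1$. By unanimity, reporting $0^m$ gives her loss $1$. Therefore
\[
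\gamma\ge(m-1)\E|Z|+\E|Z-1|\ge1+(m-2)\E|Z|\ge1+\frac{m-2}{2\gamma},
\]
which gives $\gamma\ge\rho$.
\end{proof}

The proof suggests giving a lone extreme report probability $1/(2\rho)$, however many reports oppose it. The following mechanism does so.

\begin{definition}
The \textbf{end-weighted lottery} draws $K\in\{1,2,\infty\}$ with
\[
\Pr[K=1]=1/\rho,\qquad \Pr[K=2]=\min\{1/\rho,\,1-1/\rho\}.
\]
It chooses the left or the right end by an independent fair coin. Given $n$ reports, it outputs the $\min\{K,\lceil n/2\rceil\}$-th report counted from that end.
\end{definition}

\begin{theorem}\label{thm:rep}
For every $m\ge2$, the least incentive ratio of a unanimous randomized mechanism w.r.t.\ all three actions is $(1+\sqrt{2m-3})/2$. The end-weighted lottery attains it.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:replow}, only the upper bound remains. For integers $j\ge0$, put $g(j)=\Pr[K\le j]/2$. Then
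\[
g(0)=0,\qquad g(1)=\frac1{2\rho},\qquad g(j)=\min\Bigl\{\frac1\rho,\frac12\Bigr\}\quad(j\ge2).
\]
If $i$ reports lie to the left of a cut and $j$ to the right, the output is on the right with probability
\[
\Phi(i,j)=
\begin{cases}
g(j)&\text{if }j<i,\\
1/2&\text{if }j=i,\\
1-g(i)&\text{if }j>i.
\end{cases}
\]
In all cases $g(j)\le\Phi(i,j)\le1-g(i)$.

Fix a cut with $a>b$. We have $P=\Phi(L+a,R+b)$. Whatever the agent reports, at least $R$ reports stay on the right, so $P'\ge g(R)$. We verify \eqref{eq:step} with $\gamma=\rho$ in three cases.
\begin{itemize}
\item $R\ge2$. Since $a\ge1$ and $(\rho-1)^2\ge0$,
\[
P\le1-\frac1{2\rho}\le\min\{1,\rho/2\}=\rho g(R)\le\rho P'.
\]
\item $R=1$. Here $R+b\le L+a$, so $P\le1/2=\rho g(1)\le\rho P'$.
\item $R=0$. Here $P=g(b)\le b/(2\rho)$, which suffices if $b=0$. If $b\ge1$, then $0<a-b\le m-2=2\rho(\rho-1)$, so $P\le(\rho-1)b/(a-b)$.\qedhere
\end{itemize}
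\end{proof}

\section{Randomized Mechanisms w.r.t.\ Manipulation and Hiding Only}

Without replication, the optimal ratio is bounded independently of $m$. Its limit is determined by chains of manipulations that lead from an evenly split profile to a unanimous one.

Suppose that the majority cluster has $a$ locations, and that an agent who owns all of them moves $b<a$ more locations into it. Put $u=b/(a-b)$. This step contributes $(\gamma-1)u$ to \eqref{eq:step}, and it multiplies the size of the cluster by $(1+2u)/(1+u)$. We therefore define
\[
h(u)=\ln\frac{1+2u}{1+u}\qquad(u\ge0).
\]
Since $h(0)=0$ and $h'(u)=1/((1+u)(1+2u))$, the function $h$ is increasing and concave, and $h(u)\le u$. For $\gamma\ge1$ and $\lambda\ge0$, let
\begin{equation}\label{eq:A}
A_\gamma(\lambda)=\inf\Bigl\{\sum_{i}\gamma^iu_i\ :\ \sum_{i}h(u_i)\ge\lambda\Bigr\},
\end{equation}
where the infimum is over finite sequences $u_0,u_1,\dots$ of nonnegative numbers. Note that $\lambda\le A_\gamma(\lambda)<\infty$.

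\begin{definition}\label{def:star}
The constant $\gamma^*$ is the least $\gamma\ge1$ such that $2(\gamma-1)A_\gamma(\ln2)\ge1$.
\end{definition}

The set of such $\gamma$ is an intersection of closed half-lines, one for each feasible sequence, and it contains $2$. It is therefore $[\gamma^*,\infty)$. Appendix~\ref{app} solves \eqref{eq:A} and shows that $1.359<\gamma^*\le1.36$.

\begin{lemma}\label{lem:starlow}
Let $1\le\gamma<\gamma^*$. For all sufficiently large $N$ and all $m\ge N$, no internal mechanism is $\gamma$-strategyproof w.r.t.\ manipulation on $N$ locations.
\end{lemma}

\begin{proof}
There is a sequence $u_0,\dots,u_{n-1}$ with $\sum_i h(u_i)\ge\ln2$ and
\begin{equation}\label{eq:half}
(\gamma-1)\sum_i\gamma^iu_i<\frac12.
\end{equation}
After scaling it down, we may assume that $\sum_ih(u_i)=\ln2$. Put $s_i=\exp(-\sum_{j\ge i}h(u_j))$ for $0\le i\le n$. Then $s_0=1/2$, $s_n=1$, $s_i\le s_{i+1}<2s_i$, and
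\[
\frac{s_{i+1}-s_i}{2s_i-s_{i+1}}=u_i.
\]

Suppose that $\pi$ is internal and $\gamma$-strategyproof on $N$ locations. Let $S_k=0^k+1^{N-k}$ and $\mu(k)=\E\,\pi(S_k)$. The output on $S_k$ lies in $[0,1]$, so an agent who owns $0^a+1^b$ has loss $a\mu(k)+b(1-\mu(k))$ when the union of the reports is $S_k$.

Let $k_i=\lfloor Ns_i\rfloor$. In $S_{k_i}$, let an agent own all $a=k_i$ zeros and $b=k_{i+1}-k_i$ of the ones. For large $N$ we have $a>b$. By reporting only zeros she produces $S_{k_{i+1}}$. Rearranging \eqref{eq:sp} as in \eqref{eq:step} gives
\[
\mu(k_i)\le\gamma\mu(k_{i+1})+(\gamma-1)\frac{k_{i+1}-k_i}{2k_i-k_{i+1}}.
\]
Since $\mu(N)=0$, it follows that
\[
\mu(\lfloor N/2\rfloor)\le(\gamma-1)\sum_{i<n}\gamma^i\,\frac{k_{i+1}-k_i}{2k_i-k_{i+1}}.
\]
The right side does not depend on $\pi$, and it tends to the left side of \eqref{eq:half} as $N\to\infty$. Hence $\mu(\lfloor N/2\rfloor)<1/2$ for large $N$.

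Now exchange the roles of $0$ and $1$, and use the profiles with $\lceil Ns_i\rceil$ ones. The first of these is again $S_{\lfloor N/2\rfloor}$. The same argument gives $1-\mu(\lfloor N/2\rfloor)<1/2$ for large $N$, a contradiction.
\end{proof}

We now turn the value function \eqref{eq:A} into a mechanism. Write $A=A_{\gamma^*}$, and define
\[
G(p)=\frac{A(-\ln(1-p))}{2A(\ln2)}\quad(0\le p<1),
\qquad
F(p)=
\begin{cases}
G(p)&\text{if }0\le p\le1/2,\\
1-G(1-p)&\text{if }1/2\le p\le1.
\end{cases}
\]
The function $G$ is nondecreasing, with $G(0)=0$ and $G(1/2)=1/2$. So $F$ is nondecreasing, $F(0)=0$, $F(1)=1$, and $F(1-p)=1-F(p)$.

\begin{definition}
Given $n$ reports, the \textbf{chain lottery} outputs the $k$-th largest with probability $F(k/n)-F((k-1)/n)$.
\end{definition}

This lottery does not depend on $m$. If a fraction $p$ of the reports lies to the right of a cut, its output lies to the right with probability $F(p)$.

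\begin{lemma}\label{lem:F}
If $0\le q\le p$ and $1-2p+q>0$, then
\begin{equation}\label{eq:F}
F(p)\le\gamma^*F(q)+(\gamma^*-1)\frac{p-q}{1-2p+q}.
\end{equation}
\end{lemma}

\begin{proof}
The hypotheses imply $p<1$.

\emph{Step 1: $G$ satisfies \eqref{eq:F}.} Placing a new term $u$ in front of a sequence in \eqref{eq:A} shows that
\[
A(\lambda+h(u))\le\gamma^*A(\lambda)+u.
\]
Take $\lambda=-\ln(1-q)$ and $u=(p-q)/(1-2p+q)$. Then $(1+2u)/(1+u)=(1-q)/(1-p)$, so $\lambda+h(u)=-\ln(1-p)$. Divide by $2A(\ln2)$, and use $1/(2A(\ln2))\le\gamma^*-1$ from Definition~\ref{def:star}.

\emph{Step 2: $G$ is convex and $F\le G$.} Since $h$ is concave, a convex combination of sequences feasible for $\lambda$ and $\lambda'$, padded with zeros, is feasible for the same combination of $\lambda$ and $\lambda'$. Thus $A$ is convex. It is also nondecreasing, and $-\ln(1-p)$ is convex, so $G$ is convex. In particular, $G(p)+G(1-p)\ge2G(1/2)=1$ for $0<p<1$. Hence $F\le G$ on $[0,1)$. Convexity of $G$ also shows that $F$ is concave on $[1/2,1]$.

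\emph{Step 3: the case $q\le1/2$.} Here $F(q)=G(q)$ and $F(p)\le G(p)$, so Step 1 gives \eqref{eq:F}.

\emph{Step 4: the case $q>1/2$.} Put $\delta=p-q$. Then $0<1-2p+q=1-q-2\delta<1/2-2\delta$. By concavity, and then by Step 3 applied with $1/2$ and $1/2+\delta$ in place of $q$ and $p$,
\begin{align*}
F(p)-F(q)&\le F(1/2+\delta)-F(1/2)\\
&\le(\gamma^*-1)\Bigl(\frac12+\frac{\delta}{1/2-2\delta}\Bigr)
\le(\gamma^*-1)\Bigl(F(q)+\frac{\delta}{1-2p+q}\Bigr).
\end{align*}
This is \eqref{eq:F}.
\end{proof}

\begin{theorem}\label{thm:star}
For every $m$, the chain lottery is $\gamma^*$-strategyproof w.r.t.\ manipulation and hiding. As $m\to\infty$, the optimal incentive ratio of internal mechanisms tends to $\gamma^*$, both w.r.t.\ manipulation alone and w.r.t.\ manipulation and hiding.
\end{theorem}

\begin{proof}
Let $N=|C|+|D|$, and fix a cut with $a>b$. Put $p=(R+b)/N$ and $q=R/N$, so that $P=F(p)$. After a misreport there are at most $N$ reports, and at least $R$ of them are on the right. Hence $P'\ge F(q)$.

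Since $a\le N(1-p)$ and $b=N(p-q)$, we have $0<a-b\le N(1-2p+q)$. Lemma~\ref{lem:F} gives
\[
P\le\gamma^*F(q)+(\gamma^*-1)\frac{p-q}{1-2p+q}\le\gamma^*P'+(\gamma^*-1)\frac b{a-b}.
\]
Lemma~\ref{lem:cut} proves the first claim. The second follows from the first and Lemma~\ref{lem:starlow}.
\end{proof}

\begin{corollary}
On every profile, the expected total distance under the chain lottery is at most $\gamma^*$ times the minimum total distance.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:star} to an agent who owns the whole profile and reports all her locations at a median of it.
\end{proof}

\subsection{Bounds under Unanimity Only}

Lemma~\ref{lem:starlow} uses internality to describe the output on a two-point profile by one number. A lottery that leaves $[0,1]$ can raise the distances to both points at once. We avoid this difficulty by using chains in which every manipulating agent owns zeros and ones in the same proportion.

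Fix $N\ge2$ and $\theta\in(0,1)$. Given integers $k_0<\dots<k_n=N$, put $b_i=k_{i+1}-k_i$ and $a_i=\theta b_i/(1-\theta)$. We call the sequence a \emph{$\theta$-chain of length $n$ from $k_0$} if every $a_i$ is an integer with $a_i\le k_i$ and $a_i+b_i\le m$.

\begin{lemma}\label{lem:theta}
Let $\pi$ be unanimous and $\gamma$-strategyproof w.r.t.\ manipulation on $N$ locations. If there are $\theta$-chains of length at most $n$ from both $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, then $2(1-\theta)\gamma^n\ge1$.
\end{lemma}

\begin{proof}
Let $Y_k=\pi(0^k+1^{N-k})$ and $H(k)=\theta\,\E|Y_k|+(1-\theta)\E|Y_k-1|$. An agent who owns $0^{a_i}+1^{b_i}$ has loss $(a_i+b_i)H(k)$ under the output $Y_k$. In the profile with $k_i$ zeros, she can raise the number of zeros to $k_{i+1}$. Hence $H(k_i)\le\gamma H(k_{i+1})$. Unanimity gives $H(N)=1-\theta$.

Let $Y=Y_{\lfloor N/2\rfloor}$. The first chain gives
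\[
\theta\,\E|Y|+(1-\theta)\E|Y-1|\le(1-\theta)\gamma^n.
\]
The second chain, with the roles of $0$ and $1$ exchanged, gives the same bound for $\theta\,\E|Y-1|+(1-\theta)\E|Y|$. Add the two bounds and use $|Y|+|Y-1|\ge1$.
\end{proof}

\begin{theorem}\label{thm:unan}
The following hold for unanimous randomized mechanisms w.r.t.\ manipulation, with or without hiding.
\begin{enumerate}
\item As $m\to\infty$, the optimal incentive ratio has a limit between $(2-2^{2/3})^{-1/3}=1.3432\ldots$ and $\gamma^*$.
\item If $m\ge3$ and $N\ge\max\{m,4\}$, the optimal incentive ratio on $N$ locations is between $1+\frac{m}{18N}$ and $1+\frac{m-2}{N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} The optimal ratio is nondecreasing in $m$, and it is at most $\gamma^*$ by Theorem~\ref{thm:star}. Take a rational $\theta$ with $2^{-1/2}<\theta<2^{-1/3}$, and let
\[
(k_0,k_1,k_2,k_3)=(N/2,\ \theta^2N,\ \theta N,\ N).
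\]
Choose $N$ so that all $k_i$ and $a_i$ are integers. We have $\theta k_{i+1}\le k_i$, which is equivalent to $a_i\le k_i$. So this is a $\theta$-chain whenever $m\ge N$, and Lemma~\ref{lem:theta} gives $2(1-\theta)\gamma^3\ge1$. Let $\theta$ tend to $2^{-1/3}$.

\emph{Part 2.} Take $\theta=2/3$ and $B=\min\{\lfloor m/3\rfloor,\lfloor N/4\rfloor\}\ge m/7$. Any increasing sequence of integers from $\lfloor N/2\rfloor$ or $\lceil N/2\rceil$ to $N$ with steps at most $B$ is a $\theta$-chain. There are such chains of length at most $(\lceil N/2\rceil+B-1)/B\le N/B\le7N/m$. Lemma~\ref{lem:theta} gives
\[
\gamma\ge(3/2)^{m/(7N)}\ge1+\frac{m\ln(3/2)}{7N}\ge1+\frac m{18N}.
\]

For the upper bound, output a uniformly random report. At a cut with $a>b$ we have $P=(R+b)/N$ and $P'\ge R/N$, so $P\le P'+b/N$. Either $b=0$ or $a-b\le m-2$. In both cases \eqref{eq:step} holds with $\gamma=1+(m-2)/N$.
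\end{proof}

\section{Future Directions}

Two quantities remain open on the line, both without replication. We determined the optimal ratio of internal lotteries in the limit of large $m$, but we have no formula for each $m$. For lotteries that are only unanimous, the limit lies between $1.343$ and $1.36$, and we do not know whether building outside the range of the reports strictly helps.

Our upper bounds rely on the decomposition of distance into cuts. General metric spaces have no such decomposition, and it is also unclear how to use one in the linear regression setting of \cite{dekel2010}. It would be interesting to know how the optimal incentive ratio for data of unknown ownership depends on the number of features.

\appendix
\section{Evaluation of $A_\gamma$ and $\gamma^*$}\label{app}

Let $\gamma>1$ and $c\ge1$. The convex function $\gamma^iu-c\,h(u)$ is minimized over $u\ge0$ at
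\[
v_i(c)=\max\Bigl\{0,\ \frac{\sqrt{1+8c\gamma^{-i}}-3}{4}\Bigr\},
\]
which is zero once $\gamma^i\ge c$. Hence every sequence feasible in \eqref{eq:A} satisfies
\begin{equation}\label{eq:dual}
\sum_i\gamma^iu_i\ \ge\ c\lambda+\sum_i\bigl(\gamma^iv_i(c)-c\,h(v_i(c))\bigr).
\end{equation}
The sum $\sum_ih(v_i(c))$ grows continuously from $0$ to $\infty$ with $c$. When it equals $\lambda$, the sequence $v_i(c)$ is feasible and attains the bound, so $A_\gamma(\lambda)=\sum_i\gamma^iv_i(c)$. Each value of $F$ can therefore be computed by a search over $c$.

For the upper estimate, take $\gamma=1.36$ and $c=2.95$. To four decimals, the nonzero $v_i(c)$ are $0.4900$, $0.3210$, $0.1773$ and $0.0555$. We get $\sum_i\gamma^iv_i(c)>1.394$ and $\sum_ih(v_i(c))<\ln2+0.0003$. By \eqref{eq:dual}, $A_\gamma(\ln2)>1.393>1/0.72$. Thus $\gamma^*\le1.36$.

For the lower estimate, take $\gamma=1.359$ and $u=(0.489,\,0.321,\,0.177,\,0.056)$. Then
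\[
\prod_i\frac{1+2u_i}{1+u_i}>2.0002
\qquad\text{and}\qquad
2(\gamma-1)\sum_i\gamma^iu_i<0.718\cdot1.3927<1.
\]
Thus $\gamma^*>1.359$.

\end{document}
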